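\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newenvironment{pf}[1][]{\noindent\textbf{Proof}#1. }{$\Box$ \vspace{2mm}}

\newcommand{\rela}{\mathbf{A}}
\newcommand{\relb}{\mathbf{B}}
\newcommand{\relg}{\mathbf{G}}
\newcommand{\relm}{\mathbf{M}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\pow}{\wp}
\newcommand{\csp}{\mathsf{CSP}}
\newcommand{\near}{\mathsf{Near}}

\begin{document}

\title{Constant or Linear:\\ Backdoors to Arc Consistency and Other Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
When arc consistency fails to refute an instance of the constraint satisfaction problem, a solver has to branch. A \emph{backdoor} is a set of variables such that every assignment to it is refuted. We prove a dichotomy for every finite constraint language over a finite domain: either all unsatisfiable instances have backdoors of constant size, or backdoors of linear size are needed in the worst case. The dividing line is an algebraic condition that generalizes the one for look-ahead arc consistency. The theorem holds for an axiomatically defined class of relaxations, which includes arc consistency, the basic linear program, and their combinations with systems of linear equations. Together with known results on bounded width, it classifies backtracking search with binary branching that maintains arc consistency or the basic linear program. The worst-case size of an optimal search tree for unsatisfiable $n$-variable instances is always $\Theta(1)$, $\Theta(n)$ or $2^{\Theta(n)}$.
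\end{quote}
\end{abstract}

\section{Introduction}

\subsection{Background}

In the constraint satisfaction problem $\csp(\relb)$, a finite relational structure $\relb$, the \emph{constraint language}, is fixed, and one asks whether an input structure has a homomorphism to $\relb$. Much of the theory of this problem identifies the languages for which a given efficient test refutes every unsatisfiable instance. The test most used in practice is arc consistency (AC), whose power was characterized by Feder and Vardi~\cite{FV}.

Solvers do not stop when the test is inconclusive. They branch on a variable and run the test again. With AC this is the MAC algorithm~\cite{SF}, and with linear programming it is branch-and-bound. To explain why little branching often suffices, Williams, Gomes and Selman~\cite{WGS} introduced \emph{backdoors}. For an unsatisfiable instance, a (strong) backdoor is a set of variables such that the test refutes every assignment to it. The complexity of detecting various kinds of backdoors has been studied extensively; see for instance~\cite{CCH,GMOSZ}. We are concerned with a different question: how large do backdoors and search trees have to be for a given language?

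Chen, Dalmau and Gru\ss ien~\cite{CDG} compared three ways of adding a little search to AC. Look-ahead arc consistency (LAAC)~\cite{CD} assigns variables greedily, with AC as a filter. Peek arc consistency (PAC)~\cite{BC} looks for a backdoor of size one. Singleton arc consistency (SAC) repeatedly deletes values whose assignment is refuted by AC. They showed that these methods solve strictly increasing classes of languages, and that SAC solves languages with a majority polymorphism and certain languages with a 2-semilattice polymorphism. Answering their question, Kozik~\cite{Kozik} proved that SAC solves all languages of bounded width. Recently Zhuk~\cite{Zhuk} showed that singleton tests solve all languages with a weak near-unanimity polymorphism, once AC is combined with a sufficiently high level of the affine relaxation.

These results leave a wide gap. PAC needs to branch on only one variable, whereas a singleton algorithm may branch on all of them. One could expect languages that need $2$, or $\log n$, or $\sqrt{n}$ branching variables.

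\subsection{Contributions}

We show that every constant occurs, and that nothing occurs between constant and linear.

Our main result (Theorem~\ref{thm:main}) concerns an arbitrary finite language $\relb$ and an arbitrary \emph{relaxation} $\relm$ of $\relb$, in the sense of Definition~\ref{def:relaxation}. Examples are AC, the basic linear programming relaxation (BLP), AC followed by Gaussian elimination, and the algorithm BLP+AIP of~\cite{BGWZ}. We define a \emph{look-ahead chain}, which is a sequence of homomorphisms $\relb\times\relm\times\relb\to\relb$ linked by simple identities. The homomorphism that characterizes LAAC gives a chain of length one. If a chain exists, then every unsatisfiable instance has a backdoor whose size is bounded in terms of $|B|$ and the maximum arity alone. If no chain exists, then there are unsatisfiable instances in which every backdoor contains a constant fraction of the variables. For finite relaxations such as AC, it is decidable which case holds. The theorem assumes neither bounded width nor tractability.

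From this we obtain a classification of backtracking search (Theorem~\ref{thm:trees}). For MAC and for branch-and-bound with BLP, both with binary branching, the worst-case size of an optimal search tree is as follows.
\begin{center}
\begin{tabular}{|l|c|}
\hline
language & tree size\\ \hline
has a look-ahead chain & $\Theta(1)$\\
has bounded width, but no look-ahead chain & $\Theta(n)$\\
does not have bounded width & $2^{\Theta(n)}$\\ \hline
\end{tabular}
\end{center}
The linear upper bound comes from Kozik's theorem, and the exponential lower bound from known lower bounds for convex relaxations~\cite{TZ,AO}. The first row, and the gap between the first two rows, are new.

The algorithms and the main statements are presented in Section~\ref{sect:algorithms}. In Section~\ref{sect:comparison} we apply them to the hierarchy of~\cite{CDG}. Peeking at $k$ variables is strictly stronger than peeking at $k-1$, already on a three-element universe. A majority polymorphism does not guarantee sublinear backdoors. Among conservative 2-semilattices, the four-element example that separates SAC from PAC in~\cite{CDG} is the only obstruction to bounded backdoors. The difficult direction of the main theorem is proved in Section~\ref{sect:tractability}.

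Our methods have several precedents. Look-ahead chains resemble directed J\'onsson terms~\cite{KKMM}, and also the condition of Larose, Loten and Tardif~\cite{LLT} for finite duality; finite duality corresponds to bounded backdoors when no propagation is performed. Section~\ref{sect:tractability} follows the plan of Barto's proof that finitely related congruence distributive algebras have near-unanimity terms~\cite{Barto}, and uses absorption arguments from~\cite{BK,BKazda,BB}. The additional difficulty is that our identities say nothing about relaxed values, and that relaxed solutions need not respect the constraints derived during the proof. We deal with this by turning each relaxed solution into binary operations on the instance, and by working only with sets closed under all of these operations.

\section{Preliminaries}

We write $[k]$ for $\{1,\ldots,k\}$. Maps and operations are applied to tuples coordinatewise.

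\paragraph{Structures.}
Signatures are finite and relational, with positive arities. Structures $\rela,\relb,\relm$ have universes $A,B,M$. Products and induced substructures are defined as usual. Throughout, $\relb$ is a finite nonempty structure, and $r\geq 1$ is an upper bound on its arities. Only relaxations, and structures built from them, may be infinite.

The structure $\pow(\relb)$ has the nonempty subsets of $B$ as its elements. For a symbol $R$ of arity $k$, the relation $R^{\pow(\relb)}$ consists of the tuples $(\pi_1T,\ldots,\pi_kT)$ of projections of nonempty sets $T\subseteq R^{\relb}$. We identify $b\in B$ with $\{b\}$.

\paragraph{Homomorphisms and polymorphisms.}
An \emph{instance} is a finite structure $\rela$ with the signature of $\relb$; its elements are \emph{variables}. It is \emph{satisfiable} if there is a homomorphism $\rela\to\relb$. AC rejects $\rela$ exactly when there is no homomorphism $\rela\to\pow(\relb)$~\cite{FV}. A \emph{polymorphism} is a homomorphism $\relb^k\to\relb$. We use compactness in the following form: a partial map from a structure to $\relb$ extends to a homomorphism if it does so on every finite induced substructure.

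\paragraph{Bounded width.}
The structure $\relb$ has \emph{bounded width} if, for some $k$, the $k$-consistency algorithm rejects all unsatisfiable instances~\cite{FV,BK}. We need two known results about this notion. They are used for search trees, but not for the main theorem.

A \emph{list assignment} $\Lambda$ gives each variable $v$ a set $\Lambda(v)\subseteq B$. AC \emph{accepts} $\Lambda$ if there is a homomorphism $h:\rela\to\pow(\relb)$ with $h(v)\subseteq\Lambda(v)$ for all $v$. The first result says that SAC solves the languages of bounded width.

\begin{theorem}[Kozik~\cite{Kozik}]\label{thm:kozik}
Suppose that $\relb$ has bounded width, that $\rela$ is unsatisfiable, and that all lists of $\Lambda$ are nonempty. Then there are $v\in A$ and $b\in\Lambda(v)$ such that AC does not accept the list assignment obtained by replacing $\Lambda(v)$ with $\{b\}$.
\end{theorem}

A \emph{level-$t$ solution} of $\rela$ gives, for each $Y\subseteq A$ with $|Y|\leq t$, a probability distribution $\mu_Y$ on the homomorphisms to $\relb$ from the substructure induced by $Y$. It is required that $\mu_Y$ is the marginal of $\mu_{Y'}$ whenever $Y\subseteq Y'$. The second result is a weak form of the linear lower bound for the Lasserre hierarchy.

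\begin{theorem}[Thapper and \v{Z}ivn\'y~\cite{TZ}; see also~\cite{AO}]\label{thm:tz}
If $\relb$ does not have bounded width, then there is $\varepsilon>0$ such that, for all large $n$, some unsatisfiable instance with at most $n$ variables has a level-$\lfloor\varepsilon n\rfloor$ solution.
\end{theorem}

\section{Algorithms}\label{sect:algorithms}

We first describe the tests that we allow, and then two ways of combining a test with search.

\subsection{Relaxations}

\begin{definition}\label{def:relaxation}
A \emph{relaxation} of $\relb$ is a possibly infinite structure $\relm$ such that
\begin{enumerate}
\item $\relb$ is an induced substructure of $\relm$, and
\item every homomorphism $\relb\times\relm\times\relb\to\relb$ extends to a homomorphism $\relm^3\to\relm$.
\end{enumerate}
A \emph{relaxed solution} of an instance $\rela$ is a homomorphism $\rela\to\relm$.
\end{definition}

The associated test rejects the instances that have no relaxed solution. The second condition says that binary polymorphisms, even ones depending on a parameter from $M$, can be applied to relaxed solutions.

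Many standard tests arise from one construction, a special case of the minion tests of~\cite{CZ}. Call a commutative semiring $\K$ \emph{zero-sum-free} if $1\neq0$ and if $p+q=0$ implies $p=q=0$. A \emph{weighting} of a finite set is a map from it to $\K$ whose values sum to $1$; its \emph{support} is the set of elements of nonzero weight. The universe of $\K(\relb)$ is the set of weightings of $B$. A tuple belongs to $R^{\K(\relb)}$ if it is the tuple of marginals of a weighting of $R^{\relb}$. We identify $b\in B$ with the unique weighting that has support $\{b\}$.

\begin{prop}\label{prop:semiring}
If $\K$ is zero-sum-free, then $\K(\relb)$ is a relaxation of $\relb$, and taking supports is a homomorphism $\K(\relb)\to\pow(\relb)$.
\end{prop}

\begin{pf}
Since $\K$ is zero-sum-free, the support of a marginal is the projection of the support. This proves the second claim, and shows that $\relb$ is an induced substructure. Given a homomorphism $d:\relb\times\K(\relb)\times\relb\to\relb$, extend it by
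\[
d(m_1,m,m_2)(b)=\sum_{a,c\in B:\ d(a,m,c)=b} m_1(a)\,m_2(c).
\]
Let $\overline{m}_1,\overline{m},\overline{m}_2\in R^{\K(\relb)}$, where $\overline{m}_1,\overline{m}_2$ are witnessed by weightings $w_1,w_2$ of $R^{\relb}$. For all $t_1,t_2\in R^{\relb}$, add $w_1(t_1)w_2(t_2)$ to the weight of the tuple $d(t_1,\overline{m},t_2)\in R^{\relb}$. By distributivity, the result is a weighting of $R^{\relb}$ with marginals $d(\overline{m}_1,\overline{m},\overline{m}_2)$.
\end{pf}

\begin{example}\upshape
The Boolean semiring gives $\pow(\relb)$, that is, AC. The nonnegative rationals give BLP. If a new zero element is adjoined to a finite field, we obtain AC followed by solving the marginal equations over that field on the surviving values and tuples. The subsemiring $\{(q,z) \mid q=0\Rightarrow z=0\}$ of $\mathbb{Q}_{\geq0}\times\mathbb{Z}$ gives BLP+AIP~\cite{BGWZ}.
\end{example}

\subsection{Peeking at Several Variables}

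Fix a relaxation $\relm$ of $\relb$.

\begin{definition}
A set $Y\subseteq A$ is a \emph{backdoor} of $\rela$ if no relaxed solution $h$ satisfies $h(Y)\subseteq B$. We let $\beta(n)$ be the least $k\geq0$ such that every unsatisfiable instance with at most $n$ variables has a backdoor of size at most $k$.
\end{definition}

A satisfiable instance has no backdoor, while in an unsatisfiable instance the set of all variables is one. Hence $\beta(n)\leq n$.

The \emph{$k$-peek algorithm} runs through all sets of at most $k$ variables, applies the test under each assignment to the set, and rejects if it finds a backdoor. It \emph{solves} $\csp(\relb)$ if it rejects all unsatisfiable instances, that is, if $\beta(n)\leq k$ for all $n$. For $\relm=\pow(\relb)$, the cases $k=0$ and $k=1$ are AC and PAC.

\begin{definition}\label{def:chain}
A \emph{look-ahead chain} for $(\relb,\relm)$ is a sequence of homomorphisms $d_1,\ldots,d_\ell:\relb\times\relm\times\relb\to\relb$ for which there is a map $e:B\to B$ such that, for all $a,c\in B$,
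\[
d_1(a,a,c)=e(a),\qquad d_i(a,c,c)=d_{i+1}(a,a,c)\quad(1\leq i<\ell),\qquad d_\ell(a,c,c)=e(c).
\]
\end{definition}

The map $e$ is an endomorphism of $\relb$, since $e(a)=d_1(a,a,a)$. To explain the name, recall that LAAC solves $\csp(\relb)$ if and only if there is a homomorphism $l:\pow(\relb)\times\relb\to\relb$ with $l(\{b\},b')=b$ for all $b,b'$~\cite{CD}. In that case $d_1(a,S,c)=l(S,a)$ is a chain of length one.

The following is our main theorem.

\begin{theorem}\label{thm:main}
Let $\relb$ be a finite structure with arities at most $r$, and let $\relm$ be a relaxation of $\relb$.
\begin{enumerate}
\item If $(\relb,\relm)$ has a look-ahead chain, then $\beta(n)\leq\kappa$ for all $n$, where $\kappa$ is a computable constant depending only on $|B|$ and $r$.
\item Otherwise, there is a constant $C$ such that $\beta(n)\geq\lfloor n/C\rfloor$ for all $n$.
\end{enumerate}
\end{theorem}

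Part~1 is proved in Section~\ref{sect:tractability}. For part~2, the hard instances are those that express the existence of a chain.

\medskip
\begin{pf}[ (Theorem~\ref{thm:main}, part 2)]
There are finitely many maps $B^3\to B$. By compactness, $\relm$ therefore has a finite induced substructure $\relm_0$ containing $B$ with the following property. Every map $B^3\to B$ that extends to a homomorphism from $\relg=\relb\times\relm_0\times\relb$ to $\relb$ also extends to one from $\relb\times\relm\times\relb$ to $\relb$.

Form an instance $\rela_\ell$ from $\ell$ disjoint copies of $\relg$ by making the following identifications for all $a,c\in B$:
\begin{itemize}
\item $(a,a,c)$ with $(a,a,a)$ in the first copy;
\item $(a,c,c)$ in copy $i$ with $(a,a,c)$ in copy $i+1$, for $i<\ell$;
\item $(a,c,c)$ with $(c,c,c)$ in the last copy.
\end{itemize}
A homomorphism $\rela_\ell\to\relb$ would give homomorphisms $d_1,\ldots,d_\ell:\relg\to\relb$ satisfying the identities of Definition~\ref{def:chain}, with $e(a)=d_1(a,a,a)=\cdots=d_\ell(a,a,a)$. These identities involve only $B^3$, so by the choice of $\relm_0$ there would be a look-ahead chain. Hence $\rela_\ell$ is unsatisfiable.

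For $i\in[\ell]$, let $h_i$ be the first projection on the copies before copy $i$, the second projection on copy $i$, and the third projection on the later copies. This respects all identifications, so $h_i$ is a relaxed solution. The variables that it maps outside $B$ are the triples in copy $i$ whose middle entry is not in $B$. These triples take part in no identification. A backdoor must contain one of them for each $i$, and so has size at least $\ell$. Since $|A_\ell|\leq\ell|G|$, we may take $C=|G|$.
\end{pf}

The criterion can be put in a form parallel to the characterizations in~\cite{CDG}. Let $\near(\relm^k)$ be the substructure of $\relm^k$ induced by the tuples with at most one entry outside $B$.

\begin{corollary}
For a relaxation $\relm$ of $\relb$, the following are equivalent.
\begin{enumerate}
\item For some $k$, the $k$-peek algorithm solves $\csp(\relb)$.
\item $\liminf_{n\to\infty}\beta(n)/n=0$.
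\item $(\relb,\relm)$ has a look-ahead chain.
\item For some $k\geq1$, there is a homomorphism $\near(\relm^k)\to\relb$.
\end{enumerate}
Given $\relb$ and a finite relaxation $\relm$, it is decidable whether they hold.
\end{corollary}

\begin{pf}
The first three conditions are equivalent by Theorem~\ref{thm:main}.

Assume (1). Any $k$ elements of $\near(\relm^{k+1})$ have a coordinate in which all of them lie in $B$, and the projection to that coordinate is a homomorphism to $\relm$. So no finite induced substructure has a backdoor of size at most $k$. All such substructures are thus satisfiable, and compactness gives (4).

Given a homomorphism $f$ as in (4), put $d_i(a,m,c)=f(c,\ldots,c,m,a,\ldots,a)$, with $m$ in position $i$. Then $d_1,\ldots,d_k$ is a chain.

Finally, let $\relm$ be finite. Form a digraph on the binary operations on $B$, with an edge from $d(a,a,c)$ to $d(a,c,c)$, viewed as functions of $(a,c)$, for each homomorphism $d:\relb\times\relm\times\relb\to\relb$. This digraph is finite and computable, and (3) is a reachability question in it.
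\end{pf}

\subsection{Backtracking Search}

Let $\relm=\K(\relb)$ with $\K$ zero-sum-free. A list assignment $\Lambda$ is \emph{accepted} if there is a relaxed solution $h$ such that the support of each $h(v)$ is contained in $\Lambda(v)$.

\begin{definition}
A \emph{search tree} for an unsatisfiable instance is a finite binary tree of list assignments, as follows. At the root, all lists equal $B$. At an internal node, a variable $v$ and a set $S\subseteq B$ are chosen, and the two children are obtained by intersecting the list of $v$ with $S$ and with $B\setminus S$. No leaf is accepted. The \emph{size} of the tree is its number of leaves. We let $\tau(n)$ be the least $s\geq1$ such that every unsatisfiable instance with at most $n$ variables has a search tree of size at most $s$.
\end{definition}

Thus $\tau$ measures backtracking under the best possible branching decisions. The upper bounds below use only the customary branching on $v=b$ versus $v\neq b$.

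\begin{theorem}\label{thm:trees}
Let $\relb$ be a finite structure, and let $\relm=\K(\relb)$ for a zero-sum-free commutative semiring $\K$.
\begin{enumerate}
\item If $(\relb,\relm)$ has a look-ahead chain, then $\tau(n)=\Theta(1)$.
\item Otherwise $\tau(n)=\Omega(n)$. If in addition $\relb$ has bounded width, then $\tau(n)=\Theta(n)$.
\item If the relaxation is AC or BLP, and $\relb$ does not have bounded width, then $\tau(n)=2^{\Theta(n)}$.
\end{enumerate}
\end{theorem}

In particular, a look-ahead chain for AC or BLP implies bounded width.

\medskip
\begin{pf}
Enumerating the assignments to a backdoor gives $\tau(n)\leq|B|^{\beta(n)}$. This proves (1) and the upper bound in (3).

Conversely, the set $Y$ of variables on which a search tree branches is a backdoor. Otherwise a relaxed solution with $h(Y)\subseteq B$ would determine a path to an accepted leaf. Hence $\tau(n)\geq\beta(n)+1$, which gives the lower bound in (2).

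Suppose that $\relb$ has bounded width. As long as all lists are nonempty, branch on $v=b$ for the pair provided by Theorem~\ref{thm:kozik}. By Proposition~\ref{prop:semiring}, the child $v=b$ is not accepted, and we continue with the other child. Some list is empty after at most $|B|n$ steps, so $\tau(n)\leq|B|n+1$.

For the lower bound in (3), we use the usual size--width argument~\cite{BSW}. We claim that if a node has a level-$t$ solution whose values of positive probability all lie in its lists, then its subtree has at least $2^{t-r}$ leaves. Theorem~\ref{thm:tz} then finishes the proof.

We use induction on the subtree. The claim is trivial for $t\leq r$, so let $t>r$. The distributions on the scopes of the constraints form a solution of the linear program, and their supports are arc consistent. So the node is accepted, and it branches on some $v$ and $S$. If the event that $v$ takes a value in $S$ has probability $0$ or $1$, then one child inherits the level-$t$ solution. Otherwise, conditioning the distributions $\mu_{Y\cup\{v\}}$ on this event and on its complement gives level-$(t-1)$ solutions for both children. The claim follows in either case.
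\end{pf}

\section{Strength Comparison}\label{sect:comparison}

In this section $\relm=\pow(\relb)$. We first show that there is an infinite hierarchy between PAC and SAC. We then consider the two kinds of polymorphisms for which SAC was analyzed in~\cite{CDG}.

\begin{prop}
For each $k\geq1$, there is a three-element structure $\relb$ such that $\csp(\relb)$ is solved by the $k$-peek algorithm but not by the $(k-1)$-peek algorithm.
\end{prop}

\begin{pf}
Let $B=\{0,1,2\}$, with the relations $N=\{(0,0),(1,2),(2,1)\}$ and $R=B^k\setminus\{(0,\ldots,0)\}$. Consider the graph formed by the $N$-constraints of an instance. Assign $0$ to its non-bipartite components, and properly color the others with $1$ and $2$. If the instance is unsatisfiable, this violates an $R$-constraint, whose variables therefore all lie in non-bipartite components. These variables form a backdoor. Indeed, a relaxed solution mapping them into $B$ would give one of them the value $1$ or $2$, and would then properly 2-color its component.

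On the other hand, the instance with constraints $R(v_1,\ldots,v_k)$ and $N(v_i,v_i)$ for $i\in[k]$ is unsatisfiable. For each $i$, sending $v_i$ to $\{1,2\}$ and all other variables to $0$ is a relaxed solution. So every backdoor has size $k$.
\end{pf}

A ternary operation is a \emph{majority} operation if it returns $a$ whenever two of its arguments equal $a$.

\begin{prop}
There is a four-element structure with a majority polymorphism for which $\beta(n)=\Theta(n)$ and $\tau(n)=\Theta(n)$.
\end{prop}

\begin{pf}
Let $B=\{0,1,2,3\}$, with the unary relations $\{0\}$ and $\{3\}$ and the binary relations
\[
N=\{(0,0),(1,2),(2,1),(3,3)\},\qquad R=B^2\setminus\{(0,3),(3,0)\}.
\]
Give $0,1,2,3$ the \emph{levels} $0,1,1,2$. Define a majority operation that, on three distinct arguments, returns the first one whose level is the median of the three levels. It commutes with the transposition of $1$ and $2$, and so preserves $N$. The level of its value is always the median level. Since $R$ says that two levels differ by at most one, it also preserves $R$.

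Consider the instance with constraints $v_0=0$, $v_{n+1}=3$, $R(v_i,v_{i+1})$ for $0\leq i\leq n$, and $N(v_i,v_i)$ for $i\in[n]$. A solution could use only $0$ and $3$, so there is none. For $i\in[n]$, a relaxed solution sends $v_i$ to $\{1,2\}$, the earlier variables to $0$, and the later ones to $3$. So every backdoor contains $v_1,\ldots,v_n$, and there is no chain. A majority polymorphism implies bounded width~\cite{FV}, and Theorem~\ref{thm:trees} applies.
\end{pf}

A \emph{conservative 2-semilattice} is a set with a commutative operation $\star$ such that $a\star b\in\{a,b\}$ for all $a,b$. Write $a\leq b$ if $a\star b=b$. Structures preserved by such an operation have bounded width~\cite{Bulatov}. Let $\mathbb{T}$ be the example on $\{0,1,2,3\}$ in which $1\leq2\leq3\leq1$ and $0$ lies below all elements. It is used in~\cite{CDG} to separate SAC from PAC.

\begin{theorem}
Let $(B,\star)$ be a finite conservative 2-semilattice. If it has no subalgebra isomorphic to $\mathbb{T}$, then $\beta$ and $\tau$ are bounded for every structure on $B$ having $\star$ as a polymorphism. Otherwise, both are $\Theta(n)$ for some such structure.
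\end{theorem}

\begin{pf}
Suppose that $\mathbb{T}$ does not embed. Then each set $\{b\mid a\leq b\}$ contains no 3-cycle, and so is linearly ordered. Let $l(S,a)$ be the largest element of $\{a\star s\mid s\in S\}$. This is a homomorphism $\pow(\relb)\times\relb\to\relb$: for $t\in R^{\relb}$ and nonempty $T\subseteq R^{\relb}$, the $\star$-product of the tuples $t\star u$ with $u\in T$ lies in $R^{\relb}$ and has $j$th entry $l(\pi_jT,t_j)$. Since $l(\{b\},a)=a\star b$, the maps $d_1(a,S,c)=l(S,a)$ and $d_2(a,S,c)=l(S,c)$ form a look-ahead chain.

Now suppose that $\mathbb{T}$ is a subalgebra. The operation preserves $\{0\}$, $\{1\}$, and the relations
\[
N=\{(0,0),(1,2),(2,3),(3,1)\},\qquad R=\{(a,b,c)\in\{0,1,2,3\}^3\mid a=b=0\Rightarrow c=0\}.
\]
Take the constraints $u_0=0$, $u_n=1$, and $R(u_{i-1},v_i,u_i)$ and $N(v_i,v_i)$ for $i\in[n]$. They force all $v_i$, and then all $u_i$, to be $0$, so they are unsatisfiable. For each $i$, a relaxed solution sends $v_i$ to $\{1,2,3\}$, the variables $u_i,\ldots,u_n$ to $1$, and all others to $0$. So every backdoor contains $v_1,\ldots,v_n$, and Theorem~\ref{thm:trees} applies.
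\end{pf}

\section{Tractability via look-ahead chains}\label{sect:tractability}

We now prove part~1 of Theorem~\ref{thm:main}. Put $k=2r$. By Ramsey's theorem, there is $L$ such that every coloring of the two-element subsets of $[L]$ with $|B|^{2k}\,2^{|B|^k}$ colors has a monochromatic five-element set. Define
\[
\kappa=k\cdot4^L.
\]
Throughout the section, $d_1,\ldots,d_\ell$ is a look-ahead chain for $(\relb,\relm)$, and $\rela$ is a nonempty instance with no backdoor of size at most $\kappa$. We have to show that $\rela$ is satisfiable. We first build a locally consistent system out of pieces of relaxed solutions. We then shrink its domains as far as possible, and finally satisfy its constraints one at a time.

\subsection{Closed sets}

Choose $N\geq1$ with $e^{2N}=e^N$, and replace each $d_i$ by $e^{2N-1}\circ d_i$. The new maps again form a chain. They take values in $D=e^N(B)$, and for $a,c\in D$ they satisfy
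\begin{equation}\label{eq:chain}
d_1(a,a,c)=a,\qquad d_i(a,c,c)=d_{i+1}(a,a,c),\qquad d_\ell(a,c,c)=c.
\end{equation}
In particular, $d_i(a,a,a)=a$ for $a\in D$. Using Definition~\ref{def:relaxation}, fix an extension of each $d_i$ to a homomorphism $\relm^3\to\relm$. Applying it pointwise to three relaxed solutions gives a relaxed solution.

Let $I$ be a finite set whose members are labelled by tuples of variables. An \emph{assignment} on $I$ gives each member a tuple over $D$ of the same length as its label. We regard a relaxed solution as a function on $I$ by applying it to the labels. An assignment is \emph{admissible} if it coincides on $I$ with some relaxed solution.

\begin{definition}
A set $S$ of assignments on $I$ is \emph{closed} if, for all $i\in[\ell]$ and $s,s'\in S$,
\begin{enumerate}
\item $d_i(s,t,s')\in S$ for every $t\in S$, and
\item $d_i(s,h,s')\in S$ for every relaxed solution $h$ of $\rela$.
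\end{enumerate}
\end{definition}

In the second condition, $h$ may take values outside $B$. Intersections, products and projections of closed sets are closed.

\begin{lemma}\label{lem:admissible}
The admissible assignments on $I$ form a closed set. It is nonempty if at most $\kappa$ variables occur in the labels.
\end{lemma}

\begin{pf}
If $s,s'$ come from relaxed solutions $g,g'$, then $d_i(s,h,s')$ comes from the relaxed solution $d_i(g,h,g')$. This gives the second closure condition, and the first is a special case of it. If at most $\kappa$ variables occur, they do not form a backdoor, so some relaxed solution $h$ maps them into $B$. The relaxed solution $d_1(h,h,h)$ maps them into $D$.
\end{pf}

\subsection{A consistent system}

A \emph{pattern} is a finite rooted tree in which each node has at most two children and is labelled by a tuple in $A^k$. An assignment is \emph{valid at} a node if its restriction to that node and its children is admissible. A \emph{realization} is an assignment that is valid at every node. Different nodes may be witnessed by different relaxed solutions. By Lemma~\ref{lem:admissible}, the realizations of a pattern form a closed set.

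\begin{lemma}\label{lem:patterns}
Every pattern has a realization.
\end{lemma}

\begin{pf}
Let $T$ be a counterexample with the fewest nodes. By Lemma~\ref{lem:admissible}, it has more than $4^L$ nodes, and so its height is at least $2L$. Choose nodes $p_1,\ldots,p_{L+1}$ such that $p_j$ is a grandchild of $p_{j+1}$. Let $T_j$ be the subtree rooted at $p_j$, and let $V_j\subseteq D^k$ be the set of values taken at $p_j$ by realizations of $T_j$.

For $j\in[L]$, put $Z_j=T_{j+1}\setminus T_j$. Delete from $T$ all nodes of $Z_j$ except $p_{j+1}$, and make $p_j$ the only child of $p_{j+1}$. The resulting pattern is smaller, so it has a realization $s_j$. As a partial assignment on $T$, the map $s_j$ is defined on all of $p_1,\ldots,p_{L+1}$ and is valid at every node outside $Z_j$. Moreover, some relaxed solution $h_j$ agrees with $s_j$ at both $p_j$ and $p_{j+1}$.

Color each pair $j<j'$ in $[L]$ by $(s_{j'}(p_j),\,s_j(p_{j'}),\,V_j)$. Let $j_1<\cdots<j_5$ be monochromatic, with color $(a,c,V)$. Put
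\[
p=p_{j_2},\qquad q=p_{j_4},\qquad j=j_3,\qquad s=s_{j_5},\qquad s'=s_{j_1},\qquad Z=T_{j_4}\setminus T_{j_2}.
\]
Then $V_{j_2}=V_{j_4}=V$ and $Z_j\subseteq Z$, and the following hold.
\begin{itemize}
\item The assignment $s$ is valid throughout $T_{j_4}$, and $s(p)=s(q)=a$. In particular $a\in V$.
\item The assignment $s'$ is valid at all nodes outside $T_{j_2}$, and $s'(p)=s'(q)=c$.
\item We have $s_j(p)=a$ and $s_j(q)=c$.
\end{itemize}

Define $m:Z\cup\{p\}\to M^k$ to be $h_j$ on $Z_j$ and $s_j$ elsewhere. Since $h_j$ and $s_j$ agree at $p_j$ and $p_{j+1}$, we have $m(p)=a$ and $m(q)=c$. For the same reason, for each $z\in Z$, the restriction of $m$ to $z$ and its children comes from a single relaxed solution. This is $h_j$ if $z\in Z_j$, and a witness to the validity of $s_j$ at $z$ otherwise.

By Lemma~\ref{lem:admissible}, the assignment $d_i(s,m,s')$ on $Z\cup\{p\}$ is therefore valid at every node of $Z$. Its value at $p$ is $d_i(a,a,c)$, and its value at $q$ is $d_i(a,c,c)$. Attaching it to a realization of $T_{j_2}$ shows that
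\[
d_i(a,a,c)\in V\quad\Longrightarrow\quad d_i(a,c,c)\in V.
\]
From $a\in V$ and (\ref{eq:chain}) we get $c\in V$. So some realization of $T_{j_4}$ has the value $c$ at $q$. Extending it by $s'$ gives a realization of $T$, a contradiction.
\end{pf}

Call the elements of $A^r$ \emph{points}, and regard each point as labelled by itself.

\begin{lemma}\label{lem:system}
There are nonempty closed sets of admissible assignments $H(x)\subseteq D^r$ and $H(x,y)\subseteq D^r\times D^r$, for all points $x,y$, such that:
\begin{enumerate}
\item $H(x,y)$ has projections $H(x)$ and $H(y)$, its converse is $H(y,x)$, and $H(x,x)$ is the equality relation on $H(x)$;
\item for every $(a,b)\in H(x,y)$ and every point $z$, there is $c$ with $(a,c)\in H(x,z)$ and $(c,b)\in H(z,y)$.
\end{enumerate}
\end{lemma}

\begin{pf}
The \emph{value set} of a pattern is the set of values of its realizations at the root. It is closed, consists of admissible assignments, and is nonempty by Lemma~\ref{lem:patterns}. If two patterns have the same root label $u$, then placing them under a new root labelled $u$ gives a pattern whose value set is the intersection of theirs. So, for each $u\in A^k$, there is a least value set $H(u)$ among the patterns with root label $u$.

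Given $u,v,w\in A^k$, place patterns with value sets $H(v)$ and $H(w)$ under a root labelled $u$. The new value set contains $H(u)$. Hence every element of $H(u)$ equals $h(u)$ for a relaxed solution $h$ with $h(v)\in H(v)$ and $h(w)\in H(w)$.

Now view $A^k$ as the set of pairs of points, and put $H(x)=\{a\mid(a,a)\in H(x,x)\}$. Property (2) is the case $u=(x,y)$, $v=(x,z)$, $w=(z,y)$ of the last statement. Property (1) follows by choosing $u$ and $v$ among $(x,y)$, $(y,x)$, $(x,x)$ and $(y,y)$.
\end{pf}

\subsection{Minimal closed sets}

Every element of $H(x)$ is the value at $x$ of a relaxed solution. Consequently, every closed set $C\subseteq H(x)$ satisfies
\begin{equation}\label{eq:absorb}
d_i(C,H(x),C)\subseteq C\qquad\text{for all }i\in[\ell].
\end{equation}
A \emph{consistent family} consists of a nonempty closed set $C(x)\subseteq H(x)$ for each point $x$, such that $H(x,y)\cap(C(x)\times C(y))$ always has projections $C(x)$ and $C(y)$. The sets $H(x)$ form a consistent family. Fix a consistent family $C$ that is minimal under pointwise inclusion. Our aim is to show that each $C(x)$ is minimal by itself. The argument is that for Prague strategies~\cite{Barto,BK}.

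A \emph{walk} is a sequence $w=x_0,\ldots,x_t$ of points. If $x_0=x_t=x$, it is a \emph{cycle at $x$}, and $w^n$ denotes its $n$-fold repetition. A \emph{realization} of $w$ is a sequence $b_0,\ldots,b_t$ with $b_j\in H(x_j)$ and $(b_{j-1},b_j)\in H(x_{j-1},x_j)$ for all applicable $j$. We then write $b_0\to_w b_t$. If in addition $b_j\in C(x_j)$ for all $j$, we write $b_0\Rightarrow_w b_t$. Lemma~\ref{lem:system} and induction on $t$ give
\begin{equation}\label{eq:walk}
(a,b)\in H(x_0,x_t)\quad\text{implies}\quad a\to_w b.
\end{equation}

\begin{lemma}\label{lem:prague}
Let $v$ and $w$ be cycles at $x$ such that every point of $v$ occurs in $w$. If $a,b\in C(x)$ and $a\to_v b$, then $a\Rightarrow_{w^n}b$ for some $n\geq1$.
\end{lemma}

\begin{pf}
We first show that $a\to_{w^n}b$ for all large $n$. By (\ref{eq:walk}), the relation $\to_w$ is reflexive on $H(x)$. So it suffices to find one $n$, and we may assume $a\neq b$. Let $a=b_0,\ldots,b_t=b$ realize $v=y_0,\ldots,y_t$. For $j\in[t]$, Lemma~\ref{lem:system} gives $a_j$ with $(a_j,b_{j-1})\in H(x,y_{j-1})$ and $(a_j,b_j)\in H(x,y_j)$. Since $y_0=y_t=x$, we have $a_1=a$ and $a_t=b$. For $j<t$, cut $w$ at an occurrence of $y_j$, and apply (\ref{eq:walk}) to $(a_j,b_j)$ and to $(b_j,a_{j+1})$. This shows $a_j\to_w a_{j+1}$, as required.

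Since $C$ is consistent, every element of $C(x)$ has a successor and a predecessor in the finite digraph $\Rightarrow_w$. So there are $a',b'\in C(x)$, each on a directed cycle of this digraph, such that $a'$ is reachable from $a$ and $b$ is reachable from $b'$. It remains to show that $b'$ is reachable from $a'$.

We can go from $a'$ to $a$ along reversed copies of $w$, then to $b$ along $v$, and then to $b'$ along reversed copies of $w$. Only points of $w$ are used, so the first paragraph applies to $a'$ and $b'$. Hence there is $n\geq1$ with
\[
a'\Rightarrow_{w^n}a',\qquad a'\to_{w^n}b',\qquad b'\Rightarrow_{w^n}b'.
\]
Apply $d_i$ to the three realizations. The result is a realization because the sets $H(y,z)$ are closed, and it stays inside $C$ by (\ref{eq:absorb}). Thus $d_i(a',a',b')\Rightarrow_{w^n}d_i(a',b',b')$ for all $i$. By (\ref{eq:chain}), these steps lead from $a'$ to $b'$.
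\end{pf}

\begin{lemma}\label{lem:minimal}
No set $C(x)$ has a nonempty proper closed subset.
\end{lemma}

\begin{pf}
For $U\subseteq C(x)$ and a walk $w$ from $x$ to $y$, put $U+w=\{b\mid a\Rightarrow_w b\text{ for some }a\in U\}$. If $U$ is nonempty and closed, then so is $U+w\subseteq C(y)$.

Suppose that the lemma fails. Consider the digraph on the pairs $(x,U)$, where $U$ is a nonempty proper closed subset of $C(x)$. It has an edge from $(x,U)$ to $(y,U')$ if $U'=U+w$ for some walk $w$ from $x$ to $y$. This digraph is nonempty and transitive. Let $\mathcal{Q}$ be a strongly connected component with no outgoing edges.

The component contains at most one pair for each point. Indeed, let $(x,U),(x,U')\in\mathcal{Q}$, with $U'=U+v$ and $U=U'+v'$. Let $w$ be $v$ followed by $v'$, so that $U+w=U$. By Lemma~\ref{lem:prague}, each element of $U'$ lies in $U+w^n=U$ for some $n$. By symmetry, $U=U'$.

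Define $C'(x)=U$ if $(x,U)\in\mathcal{Q}$, and $C'(x)=C(x)$ if there is no such pair. For points $x,y$, let $w$ be the walk $x,y$. Either $C'(x)+w=C(y)$, or the pair $(y,C'(x)+w)$ belongs to $\mathcal{Q}$. In both cases $C'(y)\subseteq C'(x)+w$. As this holds for all ordered pairs of points, $C'$ is a consistent family. It is strictly smaller than $C$, a contradiction.
\end{pf}

\subsection{Constructing a solution}

We need a known loop lemma for J\'onsson absorption (see~\cite{BKazda,BB}). We include a proof of the version that we use.

\begin{lemma}\label{lem:loop}
Let $Q\subseteq D^r$ and $E\subseteq Q^2$ be preserved by $d_1,\ldots,d_\ell$. Suppose that $d_i(f,(c,c),f')\in E$ for all $f,f'\in E$, $c\in Q$ and $i\in[\ell]$. If the digraph $(Q,E)$ has a directed cycle, then it has a loop.
\end{lemma}

\begin{pf}
The hypotheses pass to any subset of $Q$ that is preserved by the $d_i$ and contains a directed cycle. So we may assume that there is no proper subset of this kind. In this proof, paths may repeat vertices.

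Let $(a,b)$ be an edge of a directed cycle of length $n$. Apply $d_i$ to three sequences of $n+1$ vertices: the cycle started at $a$, the sequence $a,b,b,\ldots,b$, and the cycle started at $b$. By the hypotheses, the result is a path of length $n$ from $d_i(a,a,b)$ to $d_i(a,b,b)$. By (\ref{eq:chain}), there is a path of length $\ell n$ from $a$ to $b$. Hence there are closed paths at $a$ of the coprime lengths $n$ and $\ell n+n-1$, and therefore of all large lengths.

Let $Q_j$ be the set of endpoints of paths of length $j$ from $a$. It is preserved by the $d_i$, since $d_i(a,a,a)=a$. For large $j$ it contains the cycle, and so equals $Q$. Take the least $j$ with $Q_j=Q$. If $j>0$, then every vertex has a predecessor in $Q_{j-1}$. The proper subset $Q_{j-1}$ then contains a directed cycle, contrary to our assumption. Thus $Q=Q_0=\{a\}$, and $(a,a)\in E$.
\end{pf}

\begin{pf}[ (Theorem~\ref{thm:main}, part 1)]
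For a set $J$ of pairs of points, let $S_J$ consist of the assignments $s$ on all points such that $s(x)\in C(x)$ for every $x$, and $(s(x),s(y))\in H(x,y)$ for every $(x,y)\in J$. This is a closed set. We show by induction on $|J|$ that it is nonempty. This is clear for $J=\emptyset$.

Suppose that $S_J\neq\emptyset$, and let $(x,y)$ be a further pair. The projection of $S_J$ to $y$ is nonempty and closed, so it equals $C(y)$ by Lemma~\ref{lem:minimal}. Define
\[
E=\{(s(y),b)\mid s\in S_J,\ b\in C(y),\ (s(x),b)\in H(x,y)\}.
\]
Since $C$ is consistent, every element of $C(y)$ has an outgoing edge in $E$, and so $E$ has a directed cycle.

The set $E$ is obtained from closed sets by products, intersections and projections. It is therefore closed, with both coordinates labelled $y$. In particular it is preserved by the $d_i$. Moreover, each $c\in C(y)$ equals $h(y)$ for a relaxed solution $h$. The second closure condition for this $h$ says that $d_i(f,(c,c),f')\in E$ for all $f,f'\in E$. By Lemma~\ref{lem:loop}, $E$ has a loop. This means that $S_{J\cup\{(x,y)\}}\neq\emptyset$.

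We obtain an assignment $s$ with $(s(x),s(y))\in H(x,y)$ for all points $x,y$. Its restriction to any two points is admissible, so all occurrences of a variable in points receive the same value. Thus there is a map $g:A\to D$ with $s(x)=g(x)$ for every point $x$.

Let $t\in R^{\rela}$, and choose a point $x$ containing all entries of $t$. Since $s(x)$ is admissible, $g(t)=h(t)$ for a relaxed solution $h$, and so $g(t)\in R^{\relm}$. As $\relb$ is an induced substructure of $\relm$, we get $g(t)\in R^{\relb}$. Hence $g$ is a homomorphism, and $\rela$ is satisfiable.
\end{pf}

\section{Discussion}

For a fixed finite language and a fixed relaxation, we have shown that a sublinear bound on backdoor size is always a constant bound. The threshold does not depend on the relaxation: a single unsatisfiable instance with no backdoor of size at most $\kappa$ implies that linear backdoors are needed. Our value of $\kappa$ comes from Ramsey's theorem and is very large. It would be interesting to know its true dependence on $|B|$ and $r$.

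We leave two questions about search trees open. First, for relaxations that solve linear equations, and languages without bounded width, Theorem~\ref{thm:trees} separates only $\Theta(1)$ from $\Omega(n)$. Is the size of optimal trees for BLP+AIP also always $\Theta(1)$, $\Theta(n)$ or $2^{\Theta(n)}$?

Second, some solvers branch on all values of a variable at once, which can be exponentially weaker than binary branching~\cite{HM}. The variables of such a tree still form a backdoor, so the languages with trees of constant size are the same, and all others need size $\Omega(n)$. The linear upper bound, however, uses binary branching. Which languages of bounded width have trees of polynomial size under this form of branching?

\end{document}
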